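# Gaps Do Not Replace Resets: Minimal Oracles and Tight Exponential Bounds for Reinforcement Learning with Linear Values

Claude

*Autonomous unpublished manuscript*

## Abstract

When the optimal value functions of a Markov decision process are linear in $d$ known features, polynomially many episodes suffice to learn a good policy, yet learning is NP-hard. The known hard instances contain actions that are suboptimal by superpolynomially small amounts, and in several settings a suboptimality gap restores tractability. Does it do so in the standard episodic model?

We show that it does not, and we determine the complexity of the two-action problem. First, with episodic access and an inverse-polynomial gap, satisfiability is a minimal oracle. Under the randomized Exponential Time Hypothesis the optimal running time is $2^{\tilde\Theta(d)}$. Second, the same problem takes polynomial time with resets, so the two access models are exponentially separated in time although both have polynomial sample complexity. Third, without a gap our $2^{\Omega(d)}$ bound holds even for deterministic dynamics, where the previous bound was $2^{\tilde\Omega(d^{1/4})}$. If all steps must share one parameter vector, our bounds become $2^{\Omega(\sqrt d)}$.

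## 1 Introduction

Linear regression is easy both statistically and computationally. Its counterpart in reinforcement learning (RL), where the optimal value functions $Q^\star$ and $V^\star$ are linear, is easy only in the first sense. Polynomially many episodes suffice [DKL+21], but there is no polynomial-time learner unless $\mathsf{NP}=\mathsf{RP}$ [KLLM22].

The usual way around such barriers is to assume a *gap*: every suboptimal action loses at least $\Delta$. A gap yields efficient algorithms when transitions are deterministic [DLMW20], when they have low variance [DLWZ19], and when the learner can return to states it has seen [DKWY20, LCC+21]. The computational lower bounds of [KLLM22, LMK+23] use deterministic transitions, so they cannot hold with a gap. The lower bound of [WWK21] has a gap, but it is statistical and does not apply once $V^\star$ is linear. To our knowledge, this has left the following question open:

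> *Does a suboptimality gap make episodic RL with linear optimal values computationally tractable?*

We frame it in the terms of Rohatgi and Foster [RF25]. They ask which oracle is *minimal* for an RL problem, meaning both sufficient and necessary, and they show for Block MDPs that the answer depends on the access model. To prove necessity, they simulate an MDP from the input of a static problem and encode a loss as the probability of falling into a sink. Their simulation can serve episodes but not resets. Our simulation for linear value functions, which they do not study, resembles theirs.

### 1.1 Background: Linear Values and Gaps

**Definition 1.1** (informal; see Section 2). An MDP is a *linear instance* if, at each step $h$, both $Q^\star$ and $V^\star$ are inner products of known $d$-dimensional features with an unknown vector $\theta_h$. It has *gap* $\Delta$ if every action is either optimal or suboptimal by at least $\Delta$.

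The strongest previous lower bounds are due to Liu et al. [LMK+23]. Under the randomized Exponential Time Hypothesis (rETH), with three actions and no gap, they prove a bound of $\exp(\tilde\Omega(\min\{d,H\}^{1/4}))$ for horizon $H$. They also obtain $\exp(\tilde\Omega(\sqrt H))$ when $d$ is quasi-polynomial in $H$.

**Remark 1.2** (Conventions). Like [DKL+21, LCC+21], we allow $\theta_h$ to depend on $h$. The papers [KLLM22, LMK+23] use one shared vector, and we give bounds for that convention too.

We normalize the total reward to $[0,1]$, and our hard instances have $\Delta=\Omega(1/H)$. If only per-step rewards must lie in $[0,1]$, repeating their final payment $1/\Delta$ times gives gap $1$ with horizon $O(H)$.

### 1.2 Contributions

The table gives the optimal running time for two actions under rETH, when $H$, $1/\Delta$, the inverse accuracy and the parameter norms are polynomial in $d$.

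| | Episodic access | Reset access |
|---|---|---|
| With a gap | $2^{\tilde\Theta(d)}$ | $\mathrm{poly}(d)$ |
| Without a gap | $2^{\tilde\Theta(d)}$ | $2^{\tilde\Theta(d)}$ |

**A minimal oracle for episodic RL (Section 3).** Our main result reduces satisfiability on $n$ variables to episodic RL with $O(n)$ features and gap $\Omega(n^{-3})$. It holds even if the transitions are known and the rewards are deterministic. Conversely, a variant of known optimistic algorithms runs in polynomial time with a SAT oracle, and in time $2^{\tilde O(d)}$ without one.

**An exponential benefit from resets (Section 4).** With a gap and resets, least squares suffices. This is essentially known, and we include a short proof. Combined with Section 3, it separates the access models under a worst-case assumption. The separation for Block MDPs in [RF25, GMR24] is cryptographic.

**Tight hardness without a gap (Section 5).** A deterministic version of our construction gives a $2^{\Omega(d)}$ bound under either access model. With a shared parameter vector it gives $2^{\Omega(\sqrt{\min\{d,H\}})}$, which strengthens both bounds of [LMK+23].

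## 2 Preliminaries

### 2.1 Linear Instances and Access Models

An MDP has disjoint state layers $\mathcal X_1,\dots,\mathcal X_H$, a fixed initial state $x_1$, and actions $\{0,1\}$. Rewards are nonnegative and sum to at most $1$ along every trajectory. We write $J(\pi)$ for the expected total reward of a policy $\pi$, and $J^\star=V^\star(x_1)$.

**Definition 2.1.** A *linear instance* with parameters $(d,H,B)$, where $B\ge1$, is an MDP with features $\phi(x,a),\psi(x)\in\mathbb R^d$ of Euclidean norm at most $1$, such that
$$Q^\star(x,a)=\langle\phi(x,a),\theta_h\rangle,\qquad V^\star(x)=\langle\psi(x),\theta_h\rangle\qquad(x\in\mathcal X_h)$$
for some vectors $\theta_h$ of norm at most $B$. It has *gap* $\Delta$ if $V^\star(x)-Q^\star(x,a)\in\{0\}\cup[\Delta,1]$ for all $x,a$.

The learner sees the features of every state it visits. A *run* starts at some state and follows the learner's actions for as long as the learner wishes.

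**Access model I: episodes.** Every run starts at $x_1$.

**Access model II: resets.** A run may start at any state seen earlier.

To interpolate between the two, give runs from $x_1$ depth $0$. A run that starts at a state seen in a run of depth $j$ has depth $j+1$. *Depth-$\ell$ access* allows runs of depth at most $\ell$, so $\ell=0$ is episodic access and $\ell=H$ is reset access.

### 2.2 Computational Problems

Given $\epsilon,\delta\in(0,1/2)$ and the parameters of the instance, a *learner* must output a circuit for a policy $\hat\pi$ such that $J(\hat\pi)\ge J^\star-\epsilon$ with probability at least $1-\delta$. Observations are rational, and we suppress polynomial factors in their bit length.

Following [GMR24, RF25], an oracle is *sufficient* if it yields a polynomial-time learner. It is *necessary* if it can be implemented in randomized polynomial time by calling any learner with polynomial sample complexity and output size. It is *minimal* if it is both.

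### 2.3 Additional Assumptions

A *formula* is a CNF on $n$ variables in which every clause has three literals, possibly repeated, and every variable occurs in at most three clauses. Any 3-CNF can be put in this form with linear blowup, by giving each occurrence its own variable and joining the copies in a cycle of implications [Tov84]. Together with the sparsification lemma [IPZ01], this shows that the following is equivalent to the usual statement of rETH.

**Assumption 2.2** (rETH). For some $c>0$, no bounded-error randomized algorithm decides satisfiability of formulas in time $O(2^{cn})$.

## 3 A Minimal Oracle for Episodic RL with Linear Values

### 3.1 Sufficiency: Reducing Episodic RL to Satisfiability

**Theorem 3.1.** *There is an episodic learner for all linear instances that runs in time $\mathrm{poly}(d,H,B,1/\epsilon,\log(1/\delta))$ given a SAT oracle. Without the oracle it runs in time $(dHB/\epsilon)^{O(d)}\,\mathrm{polylog}(1/\delta)$.*

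**Proof overview.** We use optimistic elimination [JKA+17, DKL+21]. The condition $V=\max_aQ$ is enforced only on sampled states, through the product $\prod_a(V-Q(\cdot,a))$, as in [WAJ+21]. Choosing an optimistic parameter is then an NP optimization problem. Its constraints link only adjacent layers, so dynamic programming over a grid also solves it. See Appendix C.

### 3.2 Necessity: Reducing Satisfiability to Episodic RL

**Theorem 3.2.** *Let $n\ge4$, let $k$ divide $n$, and let $\ell\ge0$. Set*
$$d=\frac{128n^2}{k},\quad B=\sqrt d,\quad H=300n(\ell+1)(10kn+1)+1,\quad \Delta=\frac1{2268\,kn^2}.$$
*Consider an algorithm with depth-$\ell$ access that samples at most $T\le2^n$ transitions and outputs a policy $\hat\pi$ of circuit size at most $T$. Suppose that $J(\hat\pi)\ge1/T$ with probability at least $1/2$ on every linear instance with these parameters, gap $\Delta$, and $J^\star\ge1/2$.*

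*Then one call to the algorithm and $T^2\,\mathrm{poly}(n,\ell)$ additional time find a satisfying assignment of any satisfiable $n$-variable formula with probability at least $1/3$. For $k=1$, the instances used have a shared parameter vector.*

A learner with $\epsilon=\delta=1/4$ meets the value requirement once $T\ge4$. Assignments can be checked, and a call can be cut off at its budget, so the reduction has one-sided error. Taking $k=n$ and $k=1$ gives the following.

**Corollary 3.3.** *SAT is a minimal oracle for episodic RL on linear instances with an inverse-polynomial gap. No learner runs in time $\mathrm{poly}(d,H,B,1/\Delta)$ for $\epsilon=\delta=1/4$ unless $\mathsf{NP}=\mathsf{RP}$. Under rETH, episodic learning requires time*

- *$2^{\Omega(d)}$, even when $H$ and $1/\Delta$ are $O(d^3)$;*
- *$2^{\Omega(\sqrt d)}$ with a shared parameter vector, even when $H$ and $1/\Delta$ are $O(d)$.*

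**Recap: the flipping game.** In the game of [KLLM22], the state holds an assignment $w$, and the learner must flip a variable of a violated clause. Fix a satisfying assignment $\sigma$. The number of flips made plus the distance from $w$ to $\sigma$ is unchanged by a flip toward $\sigma$, and increases by $2$ otherwise. A decreasing polynomial in this quantity therefore satisfies the Bellman equation, and it is linear in the low-degree monomials of $\sigma$.

If the learner never satisfies the formula, the final reward depends on $\sigma$, which the reduction does not know. Earlier constructions make that reward tiny, and this destroys the gap.

**Shrinking the value with few features.** Our potential is a polynomial in the vector $e$ of disagreements between $w$ and $\sigma$. Its dependence on $e$ must decay exponentially over time. Flips never change the slopes of an affine potential. They do reduce the slopes if we add the term $(\sum_je_j)^2$, but that term needs $n^2$ features.

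We instead split the variables into $k$ blocks and treat one block $I$ at a time, using the term $(\sum_{j\in I}e_j)(\sum_je_j)$. This needs $O(n^2/k)$ features. To install and remove the term without breaking the Bellman equation, we use *audits*, in which the learner restates every variable and is charged only for wrong statements.

Installing the term raises every slope by $2n/k$, and the slopes in $I$ by a further $n$. We then force $4n$ flips, which lower the slopes in $I$ by at least $4n$. After a sweep through all blocks, the upper bound on the slopes has fallen from $18n$ to $17n$.

**Moving the decay into the transitions.** After each sweep the potential has shrunk by a known factor $p$. We divide it by $p$ and send the learner to a sink with probability $1-p$. This preserves the Bellman equation and restores the gap. The reward that reveals $\sigma$ is now large, but an episode reaches it with exponentially small probability. See Appendix D.

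## 4 A Computational Benefit of Reset Access

**Theorem 4.1** (cf. [DKWY20, LCC+21]). *With reset access, linear instances with gap $\Delta$ can be learned in time $\mathrm{poly}(d,H,B,1/\Delta,1/\epsilon,\log(1/\delta))$.*

**Proof overview.** The learner keeps a few anchor state-action pairs in each layer, estimates their values by resetting to them, and extrapolates by ridge regression. Because of the gap, accurate estimates give exactly optimal actions, so errors do not accumulate. See Appendix E.

**How deep must resets be?** The Block MDP algorithm of [RF25] resets only to states reached in ordinary episodes, so it uses depth $1$. That is not enough here. For any constant $c\in(0,1)$, Theorem 3.2 with $k=n$ and a large enough polynomial $\ell$ gives the $2^{\Omega(d)}$ bound against depth $H^{1-c}$.

## 5 Tight Hardness Without a Gap

**Theorem 5.1.** *Under rETH, learning linear instances with deterministic transitions, reset access and $\epsilon=\delta=1/4$ requires time $2^{\Omega(d)}$, even when $H=O(d^3)$ and $B=\sqrt d$. With a shared parameter vector it requires time $2^{\Omega(\sqrt H)}$, even when $d=\Theta(H)$.*

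The first bound matches Theorem 3.1 up to a logarithmic factor in the exponent. The second matches, in the same sense, the $\exp(\tilde O(\sqrt H))$ upper bound for deterministic transitions recorded in [LMK+23].

**Proof overview.** We remove the random transitions to the sink and multiply the final reward by the survival probability instead. See Appendix F.

## 6 Discussion and Future Work

**A gap comparable to the total reward?** Our bounds require $\Delta$ to be small relative to the range of $V^\star$. We do not know whether episodic learning takes polynomial time when that ratio is a fixed constant.

**A shared parameter vector?** Reaching dimension $O(n)$ relies on changing the active block over time. With one parameter vector for all steps, the optimal exponent lies between $\sqrt d$ and $\tilde O(d)$.

**More actions?** The lower bounds carry over to larger action sets by duplicating actions. Our proof of Theorem 3.1 uses polynomials whose degree grows with the number of actions, so it gives polynomial time only when that number is fixed.

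## A Additional Related Work

**Lower bounds.** Our construction borrows three ideas.

- The flipping game comes from [KLLM22].
- Rounds on the hypercube, in which values decay geometrically at bounded degree, come from [WSG22]. The closest work to ours, [LMK+23], combines these first two ideas, using quartic values and a gap version of 3-SAT.
- Preserving a suboptimality gap by leaking probability to a sink comes from the statistical lower bound of [WWK21].

Adding such leaks to the game of [LMK+23] would plausibly give a quantitatively weaker form of Corollary 3.3. What is new here is the use of audits, separate from the forced flips, to install and remove quadratic terms one block at a time. This gives dimension $O(n)$ and removes the need for hardness of approximation.

**Algorithms.** The anchors in Theorem 4.1 are a core set in the sense of [YHA+22]. Recent efficient algorithms [KZW26, MRO26, LBC26] assume Bellman completeness or linear values for every policy. Our lower bounds do not apply under those stronger assumptions.

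## B Additional Preliminaries

We write $\|f\|_\Sigma^2=f^\top\Sigma f$. The following bound is standard.

**Lemma B.1.** *Let $f_1,\dots,f_K\in\mathbb R^D$ have norm at most $g$, and let $\Sigma_t=\lambda I+\sum_{s<t}f_sf_s^\top$. If $\|f_t\|_{\Sigma_t^{-1}}>1$ for every $t$, then $K\le2D\log_2(2+2g^2/\lambda)$.*

**Proof.** Each vector at least doubles the determinant. Put $z=K/D$. Bounding the determinant by the trace gives $2^z\le1+zg^2/\lambda$. Since $\max\{1,z\}\le2^{1+z/2}$, we get $2^{z/2}\le2+2g^2/\lambda$. ∎

## C Proof of Theorem 3.1

### C.1 The Algorithm

Set $\eta=(\epsilon/4H)^4$, $D=(2d+1)^4$, $\Gamma=(1+2(B+1)^2)^2$, and
$$\lambda=\frac{\eta^2}{2\Gamma^2},\quad K=1+\lceil2D\log_2(2+722/\lambda)\rceil,\quad \xi=\frac\eta{\sqrt{2K}},\quad\rho=\frac{\sqrt\xi}5.$$
Let $\Theta$ be the set of points of norm at most $B+1$ in a rational cubic grid with spacing between $\rho/(2\sqrt d)$ and $\rho/\sqrt d$. For $\vartheta\in\Theta^H$ and $x\in\mathcal X_h$, write $Q_\vartheta(x,a)=\langle\phi(x,a),\vartheta_h\rangle$ and $V_\vartheta(x)=\langle\psi(x),\vartheta_h\rangle$. Values at step $H+1$ are zero.

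For $t=1,\dots,HK$:

1. Choose $\vartheta^t\in\Theta^H$ to maximize $V_\vartheta(x_1)$, subject to $L_{s,h}(\vartheta)\le\xi$ for all $s<t$ and all $h$.
2. Run the greedy policy $\pi^t$ of $Q_{\vartheta^t}$ for $N$ episodes. With $\hat{\mathbb E}$ denoting their average, define
$$L_{t,h}(\vartheta)=\Big(\hat{\mathbb E}\big[Q_\vartheta(x_h,a_h)-r_h-V_\vartheta(x_{h+1})\big]\Big)^2+\hat{\mathbb E}\prod_{a\in\{0,1\}}\big(V_\vartheta(x_h)-Q_\vartheta(x_h,a)\big)^2.$$
3. If $L_{t,h}(\vartheta^t)\le\eta$ for every $h$, return $\pi^t$.

### C.2 Analysis

**Optimism.** The Bellman residual of the true parameters has mean zero under every policy. Take $N=O(\rho^{-2}\log(HK/\delta))$. By Hoeffding's inequality, with probability at least $1-\delta$, all its empirical averages are at most $\rho$ in magnitude, and every empirical return is within $\rho$ of $J(\pi^t)$. Assume this event.

Let $\vartheta^\circ$ be the grid point nearest to the true parameters. The first term of $L_{t,h}(\vartheta^\circ)$ is at most $(3\rho)^2$. In the second term, the difference for an optimal action is at most $2\rho$ in magnitude, and the other is at most $2$. Hence $L_{t,h}(\vartheta^\circ)\le25\rho^2=\xi$. So $\vartheta^\circ$ is always feasible, and $V_{\vartheta^t}(x_1)\ge J^\star-\rho$.

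**Accuracy.** Suppose the algorithm returns $\pi^t$, and drop the subscript $\vartheta^t$. Since $a_h$ is greedy,
$$V(x_h)-Q(x_h,a_h)=\min_a\big(V(x_h)-Q(x_h,a)\big)\le\Big(\prod_a(V(x_h)-Q(x_h,a))^2\Big)^{1/4}.$$
Telescoping and applying Jensen's inequality,
$$V(x_1)-\hat{\mathbb E}\sum_hr_h\le H(\eta^{1/2}+\eta^{1/4})\le\epsilon/2.$$
Thus $J(\pi^t)\ge J^\star-2\rho-\epsilon/2\ge J^\star-\epsilon$.

**Termination.** If the algorithm never returns, some layer $h$ fails the test in $K$ iterations. Consider only those iterations. We can write
$$L_{t,h}(\vartheta)=\langle f_t,m(\vartheta)\rangle,\qquad m(\vartheta)=(1,\vartheta_h,\vartheta_{h+1})^{\otimes4},$$
where $\|m(\vartheta)\|\le\Gamma$ and $\|f_t\|\le3+16=19$. With $\Sigma_t$ as in Lemma B.1, feasibility of $\vartheta^t$ and nonnegativity of $L_{s,h}$ give
$$\|m(\vartheta^t)\|_{\Sigma_t}^2\le\lambda\Gamma^2+K\xi^2=\eta^2.$$
Since $\langle f_t,m(\vartheta^t)\rangle>\eta$, Cauchy–Schwarz gives $\|f_t\|_{\Sigma_t^{-1}}>1$ for all $K$ iterations. This contradicts Lemma B.1.

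**Running time.** Elements of $\Theta^H$ have polynomial bit length, and the objective and constraints can be evaluated in polynomial time. A SAT oracle therefore implements Step 1 by binary search and self-reduction.

Alternatively, $L_{s,h}$ depends only on $(\vartheta_h,\vartheta_{h+1})$. A backward pass finds, for each $h$, the points of $\Theta$ that have a feasible continuation. This costs a polynomial times $|\Theta|^2=(dHB/\epsilon)^{O(d)}$. ∎

## D Proof of Theorem 3.2

### D.1 The Construction

Fix a formula $F$ and a satisfying assignment $\sigma\in\{\pm1\}^n$. Set $\Lambda=2268\,kn^2$ and $R=300n(\ell+1)$. Partition $[n]$ into blocks $I_1,\dots,I_k$ of size $n/k$.

Let $u_j$ be the $j$th unit vector. For $y\in\mathbb R^n$, write
$$y(I)=\sum_{j\in I}y_j,\qquad q_i(y)=y(I_i)\,y([n]).$$
Define target slopes $s^1,\dots,s^k\in\mathbb Z^n$ by
$$s^i_j=18n+\frac{2in}k+\begin{cases}-3n&j\in I_1\cup\dots\cup I_{i-1},\\ n&j\in I_i,\\0&\text{otherwise.}\end{cases}$$

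**States.** An episode consists of $R$ *sweeps*. Each sweep has rounds $i=1,\dots,k$, followed by a *toll*. A state records the current step, an assignment $w\in\{\pm1\}^n$, and a polynomial
$$G(y)=\alpha-\langle\beta,y\rangle+\chi\,q_i(y),\qquad\chi\in\{0,1\}.$$
We call the entries of $\beta$ *slopes*. Initially $w=(1,\dots,1)$, $\alpha=\Lambda$, every slope is $18n$, and $\chi=0$. There is also an absorbing sink with zero reward. Only reachable states belong to the MDP.

**Flips.** To *flip* $j$ is to negate $w_j$ and replace $G(y)$ by $G(y+u_j)$. In coefficients, this is the simultaneous update
$$\alpha\leftarrow\alpha-\beta_j+\chi\mathbf 1[j\in I_i],\qquad\beta_l\leftarrow\beta_l-\chi\big(\mathbf 1[l\in I_i]+\mathbf 1[j\in I_i]\big)\quad(l\in[n]).\tag{1}$$

**Audits.** An *audit with penalty polynomial $P$* takes $n$ steps. At its $j$th step, the action decides whether to flip $j$. Immediately after the last decision, $G$ is replaced by $G-P$.

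**Repairs.** If $w$ satisfies $F$ at the start of a *repair*, the state is *solved*. Otherwise, take the first violated clause. Order its variables as $j_1,j_2,j_3$ so that $j_2$ and $j_3$ are both in $I_i$ or both outside it, which is always possible.

The repair takes two steps, and the state remembers the first action. The learner either flips $j_1$ and then idles, or *passes* and then chooses which of $j_2,j_3$ to flip.

**Rounds.** Round $i$ takes $10n$ steps, in three parts:

1. An opening audit with $P(y)=\langle s^i-\beta,y\rangle-q_i(y)$. Here $\chi=0$, so $\beta$ is constant during the audit. Afterwards $\beta=s^i$ and $\chi=1$.
2. A sequence of $4n$ repairs.
3. A closing audit with $P=q_i$. Afterwards $\chi=0$.

**Tolls.** At a toll, let $p=\alpha/\Lambda$. Under either action, the process moves to the sink with probability $1-p$. Otherwise it replaces $G$ by $G/p$ and continues. The state reached after surviving the $R$th toll is a *timeout*.

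**Rewards.** For a state $x$, let $e_j=\mathbf 1[w_j\ne\sigma_j]$, and let $e^{\le j}$ be $e$ with all coordinates after $j$ set to zero. Define the potential
$$W_x(\sigma)=\begin{cases}0&\text{at the sink},\\ G(e)-P(e^{\le j})&\text{after $j<n$ steps of an audit},\\ \text{the larger potential of the two successors}&\text{after a pass},\\ G(e)&\text{otherwise.}\end{cases}$$
Solved states and timeouts pay $W_x(\sigma)/\Lambda$ and lead to the sink. All other rewards are zero. These payments are the only part of the MDP that depends on $\sigma$.

### D.2 Bounds on the Coefficients

**Lemma D.1.** *The following hold throughout.*

1. *Every slope lies in $[5n,21n]$, and $17\Lambda/18\le\alpha\le\Lambda$.*
2. *The slopes are integers whenever $\chi=1$.*
3. *In the opening audit of round $i$, $s^i_j-\beta_j\ge2n/k+n\mathbf 1[j\in I_i]$.*
4. *At every toll, $17/18\le p\le1-1/142$.*

**Proof.** We show by induction that every sweep starts with $\alpha=\Lambda$ and slopes in $[5n,18n]$. Within a sweep, we claim that round $i$ starts with
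$$5n\le\beta_j\le18n+2(i-1)n/k-3n\,\mathbf 1[j\in I_1\cup\dots\cup I_{i-1}].\tag{2}$$
This holds for $i=1$, and it implies item 3.

After the opening audit, the slopes are the integers $s^i_j\in[15n,21n]$. The rest of a completed round contains between $4n$ and $5n$ flips. By (1), each of them lowers every slope by $0$, $1$ or $2$, and lowers every slope in $I_i$ by at least $1$. So the slopes remain integers, stay at least $5n$, and end at most $s^i_j-4n\mathbf 1[j\in I_i]$. This is (2) for $i+1$. In particular, every slope is at most $17n$ at the toll.

A completed sweep contains between $4kn$ and $6kn$ flips. By (1), each lowers $\alpha$ by an amount in $[4n,21n]$. Subtracting a penalty does not change $\alpha$. The total decrease therefore lies in
$$[16kn^2,\,126kn^2]\subseteq[\Lambda/142,\,\Lambda/18],$$
which gives item 4. Dividing by $p$ restores $\alpha=\Lambda$ and leaves the slopes in $[5n,18n]$. ∎

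**Lemma D.2.** *At every state other than the sink, and for every $\sigma\in\{\pm1\}^n$, satisfying or not:*

1. *Flipping $j$ leaves $G(e)$ unchanged if $e_j=1$. If $e_j=0$, it lowers $G(e)$ by*
$$c_j(e)=2\beta_j-\chi\Big(2e(I_i)+\big(2e([n])+4\big)\mathbf 1[j\in I_i]\Big)\in[2n,42n].$$
2. *If $y\in\{0,1\}^n$ and $y_j=0$, then $P(y+u_j)-P(y)$ is at least $1$ in an opening audit, and is a nonnegative integer in a closing audit.*
3. *$W_x(\sigma)\in[\Lambda/2,\Lambda]$.*

**Proof.** Let $e'$ be the disagreement vector after flipping $j$. The new polynomial evaluated at $e'$ equals $G(e'+u_j)$. This is $G(e)$ if $e_j=1$, and $G(e+2u_j)$ if $e_j=0$. Expanding gives the formula for $c_j$, and Lemma D.1 gives its range.

For item 2, the increment
$$q_i(y+u_j)-q_i(y)=y(I_i)+\big(y([n])+1\big)\mathbf 1[j\in I_i]$$
is an integer between $0$ and $n/k+n\mathbf 1[j\in I_i]$. This settles closing audits. For opening audits, item 3 of Lemma D.1 shows that the increment of $P$ is at least $n/k\ge1$.

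For item 3, we have $0\le q_i(e)\le n\,e([n])\le\langle\beta,e\rangle\le21n^2$. Hence
$$17\Lambda/18-21n^2\le G(e)\le\Lambda.$$
The potential is $G(e)$ minus a nonnegative amount. That amount is at most $16n^2$ in an audit, at most $42n$ after a pass, and zero otherwise. Since $17\Lambda/18-63n^2\ge\Lambda/2$, the claim follows. ∎

### D.3 Optimal Values, Gap and Linearity

**Lemma D.3.** *We have $V^\star(x)=W_x(\sigma)/\Lambda$ at every state, and the MDP has gap $1/\Lambda$.*

**Proof.** The claim holds at the sink, at solved states and at timeouts. We proceed by backward induction. At each other state, we show that some action preserves the expected potential, and that every action either preserves it or lowers it by at least $1$.

*Idle steps and tolls.* An idle step changes nothing. At a toll, the expected next potential is $p\cdot G(e)/p=G(e)$.

*Step $j$ of an audit.* The action that makes $w_j=\sigma_j$ preserves $G(e)$, by item 1 of Lemma D.2, and adds nothing to the penalty. The other action adds $u_j$ to the argument of $P$, which raises the penalty by $0$ or by at least $1$. If that action is a flip, it also lowers $G(e)$ by $c_j(e)\ge1$.

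The potential is consistent at both ends of an audit. At the start, $P(0)=0$. At the end, $G(e)-P(e^{\le n})$ is the updated polynomial evaluated at $e$.

*After a pass.* The two successors have potentials $G(e)-(1-e_j)c_j(e)$ for $j\in\{j_2,j_3\}$. These differ by an integer, because the slopes are integers. Their maximum is
$$W_x(\sigma)=G(e)-(1-e_{j_2})(1-e_{j_3})\min\{c_{j_2}(e),c_{j_3}(e)\}.\tag{3}$$

*First step of a repair.* Flipping $j_1$ lowers the potential by the nonnegative integer $(1-e_{j_1})c_{j_1}(e)$. Passing lowers it by the nonnegative integer subtracted in (3). The clause is violated by $w$ and satisfied by $\sigma$, so one of $e_{j_1},e_{j_2},e_{j_3}$ equals $1$. Hence one of the two losses is zero. ∎

**Lemma D.4.** *The MDP is a linear instance with $d=128n^2/k$ and $B=\sqrt d$. Its features and transition probabilities are computable from $F$ in time $\mathrm{poly}(n,\ell)$. For $k=1$, it has a shared parameter vector.*

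**Proof.** Call a set of variables a *cell* if it is a singleton or the variable set of a clause. There are at most $4n$ cells, and at most $4n/k$ of them meet $I_i$. Let $\mathcal S_i$ consist of all subsets of the sets $\{j\}\cup C$, where $C$ is a cell and either $j\in I_i$ or $C$ meets $I_i$. There are at most $8n^2/k$ such pairs $(j,C)$, and each gives at most $16$ subsets. So $|\mathcal S_i|\le d$.

Regard $W_x$ as a function on $\{\pm1\}^n$, through $e_j=(1-w_j\sigma_j)/2$. We claim that in round $i$ it lies in the span of the monomials $\sigma_S=\prod_{j\in S}\sigma_j$ with $S\in\mathcal S_i$. This holds for $G(e)$ and $P(e^{\le j})$, since each of their quadratic terms contains a variable of $I_i$.

It remains to treat (3). By the choice of $j_2$ and $j_3$, the difference $c_{j_2}-c_{j_3}=2(\beta_{j_2}-\beta_{j_3})$ does not depend on $\sigma$. The minimum in (3) is therefore a known affine function of $e$.

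- If $j_2,j_3\notin I_i$, that function involves only variables in $I_i$.
- If $j_2,j_3\in I_i$, the clause is a cell that meets $I_i$.

In both cases every monomial is indexed by $\mathcal S_i$. Between rounds, at tolls and at timeouts, $W_x$ is affine and so lies in all of these spans.

The step $h$ determines the round $i$; for tolls and timeouts take $i=k$. Let $\theta_h=(\sigma_S)_{S\in\mathcal S_i}$, padded with zeros, and let $\psi(x)$ be the coefficient vector of $W_x/\Lambda$. At solved states and timeouts, let $\phi(x,a)=\psi(x)$. Elsewhere, let $\phi(x,a)$ be the coefficient vector of $\mathbb E[W_{x'}\mid x,a]/\Lambda$, which lies in the same span.

Linearity now follows from Lemma D.3. Parseval's identity and item 3 of Lemma D.2 bound the feature norms by $1$, and $\|\theta_h\|\le\sqrt d$. For $k=1$, the vector $\theta_h$ does not depend on $h$.

Finally, the slopes at a toll are integers. If $\alpha^-$ is the value of $\alpha$ at one toll, its value at the next toll has the form $m_1-m_2\Lambda/\alpha^-$, for integers $m_1,m_2$ of size $\mathrm{poly}(n)$. Bit lengths therefore grow by $O(\log n)$ per sweep, and all coefficients are computable in polynomial time. ∎

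### D.4 Analysis of the Reduction

**Proof of Theorem 3.2.** The MDP has horizon $R(10kn+1)+1=H$. By Lemmas D.2–D.4, it has the stated parameters, gap $\Delta$, and $J^\star\ge1/2$.

Consider running the algorithm on this MDP and then running its output $\hat\pi$ for $4T$ episodes. This experiment has at most $5T$ runs.

*Timeouts are unlikely.* By Lemma D.1, any one run survives $300n$ tolls with probability at most
$$(1-1/142)^{300n}\le2^{-3n},$$
whatever its starting state and actions. A timeout is connected to $x_1$ by a chain of at most $\ell+1$ runs, which together survive $R$ tolls. One of those runs must survive at least $300n$. So the experiment sees a timeout with probability at most $5T\cdot2^{-3n}<0.02$.

*Solved states are likely.* Suppose $J(\hat\pi)\ge1/T$. Rewards are at most $1$ and are paid only at solved states and timeouts. An episode of $\hat\pi$ therefore reaches a solved state with probability at least $1/T-2^{-3n}\ge1/(2T)$. So the experiment sees a solved state with probability at least $\frac12(1-\exp(-2))>0.43$.

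*Simulation.* By Lemma D.4, the experiment can be simulated from $F$ alone until the first solved state or timeout appears. Sampling the tolls with polynomially many random bits adds total error below $0.01$. With probability more than $1/3$, the first such state is solved, and we output its assignment. Apart from the call to the algorithm, the simulation takes time $T^2\,\mathrm{poly}(n,\ell)$. ∎

## E Proof of Theorem 4.1

### E.1 The Algorithm

Set $\lambda=(\Delta/6B)^2$, $K=\lceil2d\log_2(2+2/\lambda)\rceil$ and $\xi=\Delta/(6\sqrt K)$. Each layer keeps a list of labeled anchors $(\phi_t,y_t)$, initially empty, and the quantities
$$\Sigma=\lambda I+\sum_t\phi_t\phi_t^\top,\qquad\hat\theta=\Sigma^{-1}\sum_t\phi_ty_t.$$
A pair $(x,a)$ is *known* if $\|\phi(x,a)\|_{\Sigma^{-1}}\le1$ in its layer. We use two mutually recursive procedures.

- $\mathtt{Act}(x)$: while some pair $(x,a)$ is unknown, call $\mathtt{Label}(x,a)$. Then return the action that is greedy for $\hat\theta$.
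- $\mathtt{Label}(x,a)$: make $N=\lceil\xi^{-2}\ln(4HK/\delta)\rceil$ rollouts that reset to $x$, play $a$, and then follow $\mathtt{Act}$. Add $\phi(x,a)$ as an anchor, labeled by the average return.

Run batches of $\lceil\epsilon^{-1}\ln(2(HK+1)/\delta)\rceil$ episodes using $\mathtt{Act}$, until some batch makes no call to $\mathtt{Label}$. Return the current greedy policy.

### E.2 Analysis

Nested calls modify only later layers, so a pair is still unknown when it is added. By Lemma B.1, each layer has at most $K$ calls to $\mathtt{Label}$. There are thus at most $HK+1$ batches, and the running time is polynomial.

If all labels are within $\xi$ of $Q^\star$, then every known pair satisfies
$$|\langle\phi(x,a),\hat\theta-\theta_h\rangle|\le\xi\sqrt K+\sqrt\lambda\,B=\Delta/3.$$
By the gap assumption, $\mathtt{Act}$ then returns an optimal action.

Consider an idealized execution in which any suboptimal output of $\mathtt{Act}$ is replaced by an optimal action. Every rollout then has conditional mean $Q^\star(x,a)$. By the Azuma–Hoeffding inequality, all labels are within $\xi$ with probability at least $1-\delta/2$. On that event no replacement occurs, so the real execution is identical.

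Suppose the greedy policy at the start of a batch reaches a state with an unknown pair with probability more than $\epsilon$. Then that batch is the last with probability at most $\delta/(2(HK+1))$. Hence, with probability at least $1-\delta$, the returned policy takes a suboptimal action in an episode with probability at most $\epsilon$. Since values lie in $[0,1]$, it is $\epsilon$-optimal. ∎

## F Proof of Theorem 5.1

Use the construction of Appendix D with $\ell=0$, modified as follows. The state also stores a number $Z$, initially $1$. A toll always continues, replacing $G$ by $G/p$ and $Z$ by $Zp$. Solved states and timeouts pay a Bernoulli reward with mean $ZW_x(\sigma)/\Lambda$.

The transitions are now deterministic. Tolls preserve $ZW_x$, and $Z$ is constant at all other steps. The proof of Lemma D.3 therefore gives $V^\star=ZW_x/\Lambda$. Multiplying the features of Lemma D.4 by $Z\le1$ gives a linear instance with the same $d$, $H$ and $B$, and with $J^\star\ge1/2$.

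At a timeout, $Z\le2^{-3n}$. Repeat the experiment of Section D.4, but let the simulator answer every timeout with reward $0$. At most $5T$ timeout rewards are sampled, however the learner uses resets. So this changes the law of the experiment by less than $0.02$ in total variation. Timeouts also contribute at most $2^{-3n}$ to $J(\hat\pi)$, so the rest of the argument is unchanged.

A learner running in time $T\le2^n$ thus solves satisfiability in randomized time $T^2\,\mathrm{poly}(n)$. Taking $k=n$ gives $d=O(n)$ and $H=O(n^3)$. Taking $k=1$ gives a shared parameter vector with $d$ and $H$ both $\Theta(n^2)$. ∎
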